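# A Tight Time Bound for Series-Parallel Min-Cost Flow on the EREW PRAM with Bounded-Degree Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Jain and Chandrasekharan proposed an $O(\log^2 m)$-time EREW PRAM algorithm for min-cost flow on series-parallel networks with $m$ edges. We prove that $\Omega(\log^2 m)$ time is necessary on an EREW PRAM without bit operations, provided that the numbers it tests or outputs have bounded degree in the input data. The bound holds for any number of processors and allows randomization. It applies already to outerplanar networks of pathwidth two. On integer inputs with word length at least a suitable constant times $\log^2 m$, the degree restriction can be replaced by a limit of $O(1)$ words per number. The published algorithm relies on an incorrect identity, so we also prove a matching upper bound, using polynomially many processors. In the bounded-degree model, series-parallel networks from a minor-closed class can be solved in $O(\log m)$ time exactly when the class excludes a fan.

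## 1 Introduction

Let $G$ be a directed network with $m$ edges, source $s$ and sink $t$. Each edge $e$ has real bounds $l(e)\le u(e)$ and a real cost $c(e)$. A *flow* $f$ satisfies $l\le f\le u$ and is conserved at all vertices other than $s$ and $t$. Its *value* is the net amount entering $t$, and its *cost* is $\sum_e c(e)f(e)$. We write $C_G(x)$ for the least cost of a flow of value $x$, or $+\infty$ if there is none. The *min-cost flow problem* asks for $C_G(x)$ for a given feasible $x$.

A *series-parallel network* is built from single edges by two operations. The parallel composition $G_1\odot_p G_2$ identifies the two sources and the two sinks. The series composition $G_1\odot_s G_2$ identifies the sink of $G_1$ with the source of $G_2$. The *decomposition tree* that records these operations is part of the input.

A *fan* is a path together with one further vertex adjacent to all its vertices. A *fan network* is a series-parallel network that becomes a subgraph of a fan when directions and multiplicities are ignored. Fan networks are outerplanar and have pathwidth at most two.

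### 1.1 Previous Work

Booth and Tarjan [3] solve the problem sequentially in $O(m\log m)$ time. They compute the *flow list*, which is the list of linear pieces of the convex function $C_G$. Jain and Chandrasekharan [8] show that the maximum flow value can be found in $O(\log m)$ time on an EREW PRAM. For the minimum cost they state a bound of $O(\log^2 m)$ time with $O(m/\log m)$ processors, obtained from $O(\log m)$ rounds of list merging.

It is natural to hope that these rounds can be overlapped. With parallel compositions alone the computation is a merge sort, which Cole [5] pipelined to run in $O(\log m)$ time. The best earlier lower bound for the problem that we know is $\Omega(\log m)$. It follows from the bound of Cook, Dwork and Reischuk [6] for the OR function.

Our proof combines two lines of work. Snir [12] showed that searching a table of $n$ keys with $p$ processors takes $\Omega(\log n-\log p)$ steps without concurrent reads. Lemma 2.1 adapts his counting argument to arithmetic machines. Mulmuley [10] derived lower bounds for PRAMs without bit operations from the number of breakpoints of a parametric problem. For shortest paths, Carstensen [4] constructed instances with $n^{\Omega(\log n)}$ breakpoints, and Mulmuley and Shah [11] obtained an $\Omega(\log n)$ time bound from such instances. Gajjar and Radhakrishnan [7] extended both results to planar graphs. These time bounds allow concurrent reads and unrestricted multiplication, but limit the number of processors.

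We borrow from these constructions the plan of multiplying the size by a constant and the number of breakpoints by a large factor. The instances themselves must be different, since series-parallel shortest paths have only linearly many breakpoints (see [7]). Our fan networks also use the idea, due to Ben-Or and Cleve [2], of adding a quantity to a register, using it, and subtracting it again.

### 1.2 Discussion of the Results

All results concern the machine of Section 2.1. It has no bit operations, and it obeys a bound on either the degree or the length of the numbers it tests and outputs. The algorithms of [3, 8] obey the degree bound, since they compare only linear forms and return a bilinear one.

- **Lower bound.** Min-cost flow needs $\Omega(\log^2 m)$ EREW time, so costs add a logarithmic factor over maximum flow. This holds even if concurrent writes are allowed, and even for deciding whether one given edge carries flow. If $\kappa$ processors may read a cell at once, the bound is $\Omega(\log^2 m/\log 2\kappa)$.

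- **No pipelining.** The bound also holds for decomposition trees of height $O(\log m)$. On these, applying Lemmas 2.4 and 2.5 of [8] level by level takes $O(\log^2 m)$ time, which is therefore optimal.

- **Upper bound.** For unbalanced trees, [8, Lemma 2.2(3)] uses the identity $A\odot_p(B\odot_s C)=(A\odot_p B)\odot_s(A\odot_p C)$. This fails for costs. If $A,B,C$ are edges with bounds $[0,1]$ and costs $1,0,0$, then two units cost $1$ on the left and $2$ on the right. We give an independent $O(\log^2 m)$-time algorithm. It uses $O(m^7)$ processors, so it does not recover the processor bound stated in [8].

- **The obstruction.** Fans are the only minors that prevent logarithmic time on series-parallel networks.

We claim no lower bound for machines with rounding or with unrestricted degree and word length. Some restriction is to be expected, since a superlogarithmic bound for arbitrary EREW PRAMs would separate P from NC$^1$.

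## 2 Min-Cost Flow with Exclusive Reads

### 2.1 The Machine

A processor has a *state* and finitely many registers, which hold *numbers*. A memory cell holds a *label* and a number. States and labels come from an arbitrary countable set. The graph and its tree are given as labels. The edge data and the flow value are given as numbers, and all other numbers are initially zero. A step has four synchronous phases, in which each processor may:

1. read a cell, copying its number and changing state according to its label;
2. perform any finite sequence of arithmetic operations on its registers and on constants;
3. test whether one register is negative, zero or positive, and change state accordingly;
4. write a label and one register to a cell.

All addresses, operations, constants and labels are arbitrary functions of the state. Thus indirect addressing and computation on discrete data are unrestricted, but numbers affect control only through tests. The program and the number of processors may depend on the graph.

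The machine has *contention* $\kappa$ if at most $\kappa$ processors read any one cell in a step. Write conflicts are resolved by priority. An EREW PRAM is a special case with $\kappa=1$. We consider two kinds of machine *of degree $d$*.

**Real machine.** The operations are $+,-,\times,/$. Along each computation, every number that is tested or output is a quotient of polynomials of degree at most $d$ in the input numbers.

**Integer machine.** Numbers are integers and the operations are $+,-,\times$. There is a word length $b\ge4$, on which the program may depend. On input numbers of at most $b$ bits, every number that is tested or output has at most $db$ bits. Algebraic degrees are not restricted.

A randomized machine is a distribution over deterministic machines that all obey the stated bounds on time, contention and degree.

**Lemma 2.1** *Let $I(\lambda)$ be an input with fixed labels whose $n_0$ numbers are affine functions of $\lambda$, and let $\lambda_1<\dots<\lambda_N$. For an integer machine, assume also that the coefficients and the $\lambda_i$ are integers, that the numbers in each $I(\lambda_i)$ have at most $b$ bits, and that $\lambda_i-\lambda_{i-1}\ge2^{b/2}$. After $T$ steps of a deterministic machine of degree $d$ and contention $\kappa$, there are at most*
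$$n_0(54\kappa d)^T$$
*indices $i$ for which the labels in memory differ between the inputs $I(\lambda_{i-1})$ and $I(\lambda_i)$.*

**Proof:** For $1\le i\le N$, let *run $i$* be the computation on $I(\lambda_i)$. In this run, represent each input number by its affine function of an indeterminate $X$, and carry out the arithmetic formally. Every number is then represented by a rational function of $X$, whose value at $\lambda_i$ is that number. Let *run 0* be a second computation on $I(\lambda_1)$, in which the input numbers are represented by constant functions.

The *formal content* of a processor or cell is its state or label together with these functions. Call the processor or cell *split at $i$* if its formal contents in runs $i-1$ and $i$ differ. Let $\Phi$ be the total number of splits over all processors, cells and indices $1\le i\le N$. Initially only input cells are split, and only at $i=1$, so $\Phi\le n_0$. We bound the growth of $\Phi$ in each phase.

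*Reading.* A processor that is not split at $i$ reads the same cell in both runs. It becomes split only if that cell is split at $i$. A cell has at most $\kappa$ readers, so $\Phi$ grows by a factor of at most $\kappa+1\le2\kappa$.

*Arithmetic.* No new splits arise.

*Testing.* The $\sigma$ splits of a processor divide $0,\dots,N$ into $\sigma+1$ blocks of identical formal content. Throughout a block the processor tests one function $g$. In the block containing run 0, $g$ is constant, so no new split arises there.

In any other block, we claim that the outcomes are the signs of one real polynomial of degree at most $4d$. For a real machine, write $g=A/B$ in lowest terms and take $AB$. For an integer machine, $g$ has integer coefficients, so its divided differences at the $\lambda_i$ are integers. Inside the block, those of order $4d$ on consecutive points have absolute value less than
$$2^{db}\,(2\cdot2^{-b/2})^{4d}\le1 .$$
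They therefore vanish, and $g$ agrees on the block with a polynomial of degree less than $4d$. This proves the claim.

If that polynomial is nonzero, each change of outcome needs a root in $[\lambda_{i-1},\lambda_i]$, and a root lies in at most two such intervals. So a block gains at most $8d$ splits. The processor now has at most $(8d+1)\sigma\le9d\sigma$ splits.

*Writing.* A cell can become split at $i$ only if a processor split at $i$ writes to it in one of the two runs. Each such processor accounts for at most two cells, so $\Phi$ at most triples.

A step thus multiplies $\Phi$ by at most $54\kappa d$. Every index counted in the lemma contributes a split. ♣

### 2.2 Flow Curves

Following Minty [9], we describe a network by a monotone curve. Let $\Gamma(G)$ be the set of points $(x,y)$ such that $y$ is a subgradient of $C_G$ at $x$. It is a staircase whose horizontal segments are the pieces in the flow list. For a single edge with data $l,u,c$ it is
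$$\bigl(\{l\}\times(-\infty,c]\bigr)\cup\bigl([l,u]\times\{c\}\bigr)\cup\bigl(\{u\}\times[c,\infty)\bigr).$$

The usual optimality conditions say that $(x,y)\in\Gamma(G)$ exactly when there are a flow $f$ of value $x$ and vertex potentials $\pi$ such that $\pi(t)-\pi(s)=y$ and $(f(e),\pi(w)-\pi(v))\in\Gamma(e)$ for every edge $e=(v,w)$. Such a flow is optimal. This gives two rules.

**parallel composition**
$$\Gamma(G_1\odot_pG_2)=\{(x_1+x_2,\,y):(x_1,y)\in\Gamma(G_1),\ (x_2,y)\in\Gamma(G_2)\}\tag{P}$$

**series composition**
$$\Gamma(G_1\odot_sG_2)=\{(x,\,y_1+y_2):(x,y_1)\in\Gamma(G_1),\ (x,y_2)\in\Gamma(G_2)\}\tag{S}$$

In terms of cost functions, (P) is infimal convolution and (S) is addition. Neither produces more linear pieces than its two operands have together. Hence $C_G$ has at most $m$ pieces.

### 2.3 Networks That Extract a Bit

We construct networks whose marginal cost is the last bit of a number $\lambda$ with $\Theta(\log^2m)$ bits. Fix $h\ge1$ and $k\ge2$. For $0\le j\le h$ put
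$$q_j=2(2k)^{h-j},\qquad R_j=8^{h-j}q_j,$$
so that $R_{j-1}=16kR_j$. Let $\Lambda$ consist of the integers
$$\lambda=a_1q_1+\dots+a_hq_h+\beta,\qquad a_j\in\{0,\dots,k-1\},\quad\beta\in\{0,1\}.$$
Write $z_j=\lambda-a_1q_1-\dots-a_jq_j$. Then $z_0=\lambda$ and $z_h=\beta$. Downward induction on $j$ gives $0\le z_j\le q_j/2$. So $\Lambda$ has $2k^h$ elements, ordered lexicographically by their digits, and $\beta$ alternates along this order.

A *multiplier of level $j$* is a nonzero integer $\gamma$ with $|\gamma|\le8^{h-j}$. It satisfies $|\gamma|q_j\le R_j$ and is also a multiplier of level $j-1$. The first lemma reads off one digit in the presence of an unknown offset.

**Lemma 2.2** *Let $j\ge1$ and let $\gamma$ be a multiplier of level $j$. There are a multiplier $\delta$ of level $j-1$ and a nondecreasing step function $g$, both independent of $\lambda$, with the following properties.*

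1. *$g$ has $k$ values and $k-1$ jump points. All are integers of absolute value less than $R_{j-1}$.*
2. *If $\lambda\in\Lambda$ and $|w|\le R_j$, then $w'=w+\delta z_{j-1}$ is not a jump point, $|w'|\le R_{j-1}$, and $g(w')=-\gamma a_jq_j$.*

**Proof:** Take $\delta=-\operatorname{sgn}(\gamma)\,8^{h-j+1}$, so that $|\delta|q_j=8R_j$. Define
$$g(w')=-\gamma q_j\cdot\bigl|\{\,i:1\le i<k,\ w'/\delta>(i-\tfrac14)q_j\,\}\bigr| .$$
Since $\delta$ and $-\gamma$ have the same sign, $g$ is nondecreasing. Its jump points have absolute values $(8i-2)R_j$, and $|g|\le(k-1)R_j$. This proves (1).

For (2), note that $|w/\delta|\le q_j/8$ and $z_{j-1}=a_jq_j+z_j$. Hence
$$(a_j-\tfrac18)q_j\le w'/\delta\le(a_j+\tfrac58)q_j .$$
Exactly $a_j$ thresholds lie below this interval and none lies in it. Also $|w'|\le8kR_j$. ♣

A step function can be realized by parallel edges in two ways. Let $g$ have values $g_0<\dots<g_{r-1}$ and jump points $\tau_1<\dots<\tau_{r-1}$ in $(-R_0,R_0)$. Put $\tau_r=R_0$.

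**bundle $A_g$** One edge has $l=u=g_0$ and cost $0$. For $1\le i<r$ there is an edge with bounds $[0,g_i-g_{i-1}]$ and cost $\tau_i$. By (P), $(g(y),y)\in\Gamma(A_g)$ unless $y$ is a jump point.

**bundle $B_g$** One edge has bounds $[-R_0,\tau_1]$ and cost $g_0$. For $1\le i<r$ there is an edge with bounds $[0,\tau_{i+1}-\tau_i]$ and cost $g_i$. By (P), $(x,g(x))\in\Gamma(B_g)$ for $|x|\le R_0$, unless $x$ is a jump point.

For the constant function $\gamma\lambda$, the bundles $A_{\gamma\lambda}$ and $B_{\gamma\lambda}$ are single edges. These will be the only edges that depend on $\lambda$. Note that $|\gamma\lambda|\le R_0/2$ for every multiplier $\gamma$.

**Lemma 2.3** *There is a network $G(\lambda)$ on a fixed graph with at most $3^hk$ edges such that, for all $\lambda\in\Lambda$,*
$$(x,\beta)\in\Gamma(G(\lambda))\quad\text{for }0\le x\le1 .$$
*Its data are affine in $\lambda$ with integer coefficients, and have absolute value at most $2R_0$. It can be chosen either (1) as a fan network, or (2) with a decomposition tree of height $O(h+\log k)$.*

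**Proof:** Throughout, $\delta$ and $g$ are given by Lemma 2.2 for the current $j$ and $\gamma$.

(1) A *move* appends a bundle to the network built so far. By (P), the move $\odot_pA_g$ carries a point $(x,y)$ of the old curve to the point $(x+g(y),y)$ of the new curve. By (S), the move $\odot_sB_g$ carries $(x,y)$ to $(x,y+g(x))$. Both statements hold under the conditions given with the bundles.

For each multiplier $\gamma$ of level $j$ we define two sequences of moves. For all $|x|,|y|\le R_j$, they act as follows:
$$\mathcal X_j(\gamma):(x,y)\mapsto(x+\gamma z_j,\,y),\qquad \mathcal Y_j(\gamma):(x,y)\mapsto(x,\,y+\gamma z_j).$$
For $j=0$, use the single moves $\odot_pA_{\gamma\lambda}$ and $\odot_sB_{\gamma\lambda}$. For $j\ge1$, reading from left to right, let
$$\begin{aligned}
\mathcal X_j(\gamma)&=\mathcal Y_{j-1}(\delta),\ \ \odot_pA_g,\ \ \mathcal Y_{j-1}(-\delta),\ \ \mathcal X_{j-1}(\gamma),\\
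\mathcal Y_j(\gamma)&=\mathcal X_{j-1}(\delta),\ \ \odot_sB_g,\ \ \mathcal X_{j-1}(-\delta),\ \ \mathcal Y_{j-1}(\gamma).
\end{aligned}$$
Put $y'=y+\delta z_{j-1}$. The four parts of $\mathcal X_j(\gamma)$ give
$$(x,y)\mapsto(x,y')\mapsto(x-\gamma a_jq_j,\,y')\mapsto(x-\gamma a_jq_j,\,y)\mapsto(x+\gamma z_j,\,y).$$
We have $|y'|\le R_{j-1}$ and $|x-\gamma a_jq_j|\le kR_j\le R_{j-1}$, so each use of the induction hypothesis is valid. For $\mathcal Y_j(\gamma)$, exchange the coordinates. The bundle $B_g$ then receives a flow of absolute value at most $R_{j-1}\le R_0$, as required.

Start with one edge of bounds $[0,1]$ and cost $0$, and apply $\mathcal Y_h(1)$. Each point $(x,0)$ with $0\le x\le1$ is carried to $(x,\beta)$. Every bundle joins either $s$ to the current sink, or the current sink to a new one. So the result is a fan network. It has $1+3^h+k(3^h-1)/2\le3^hk$ edges.

(2) We define networks such that $\Gamma(X_j(\gamma))$ contains $(\gamma z_j,w)$ and $\Gamma(Y_j(\gamma))$ contains $(w,\gamma z_j)$ whenever $|w|\le R_j$. Let $X_0(\gamma)=A_{\gamma\lambda}$ and $Y_0(\gamma)=B_{\gamma\lambda}$, and let
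$$\begin{aligned}
X_j(\gamma)&=X_{j-1}(\gamma)\odot_p\bigl(A_g\odot_sY_{j-1}(-\delta)\bigr),\\
Y_j(\gamma)&=Y_{j-1}(\gamma)\odot_s\bigl(B_g\odot_pX_{j-1}(-\delta)\bigr).
\end{aligned}$$
The curve of $A_g$ contains $(-\gamma a_jq_j,\,w+\delta z_{j-1})$. By induction, that of $Y_{j-1}(-\delta)$ contains $(-\gamma a_jq_j,\,-\delta z_{j-1})$. Rule (S) gives the point $(-\gamma a_jq_j,w)$, and rule (P) then gives $(\gamma z_j,w)$. The argument for $Y_j(\gamma)$ is symmetric.

The network $Y_h(1)$ has $2^h+k(2^h-1)\le3^hk$ edges. Balancing each bundle gives a tree of the stated height. ♣

**Theorem 2.4** *For all sufficiently large $m$ there is a fan network with at most $m$ edges on which every machine of degree $d$ and contention $\kappa$ for the min-cost flow problem needs*
$$\Omega\!\left(\frac{\log^2m}{\log 2\kappa d}\right)$$
*steps, for some choice of the data. This holds for any number of processors and with error probability up to $1/3$. For a real machine, integer data of $O(\log^2m)$ bits suffice. For an integer machine we assume $b\ge b_0\log^2m$, where $b_0$ is an absolute constant.*

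*The same bound holds for a network with a decomposition tree of height $O(\log m)$. In both cases it also holds for deciding whether a given edge carries flow in an optimal solution.*

**Proof:** Take $k=\lfloor\sqrt m\rfloor-1$ and $h=\lfloor\log_3k\rfloor$. Then $3^hk<m$. Both $N=|\Lambda|$ and $R_0$ are $2^{\Theta(\log^2m)}$. Let $G(\lambda)$ be either network of Lemma 2.3. Its cost function $C$ has slope $\beta$ on $[0,1]$, so
$$C(1)-C(0)=\beta .$$

Given a machine that computes costs in $T$ steps, run it on separate copies of the input for the flow values $0$ and $1$. If it is randomized, take the median of a constant number of independent runs for each value, reducing each error probability to $1/6$. Test the sign of $2(C(1)-C(0))-1$ and write the outcome as a label. This machine has $O(m)$ input numbers, degree $O(d)$ and contention $\kappa$. In $T+O(1)$ steps it finds $\beta$ with probability at least $2/3$.

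For the decision problem, add an edge from $s$ to $t$ with bounds $[0,1]$ and cost $1/2$, and request the value $1$. Sending $\alpha$ units through the new edge gives total cost $C(1)+\alpha(1/2-\beta)$. So the edge is used exactly when $\beta=1$. Doubling all costs makes the data integral.

For two consecutive members of $\Lambda$, both answers are correct with probability at least $1/3$, and then they differ. Hence some fixed outcome of the random choices gives different answers on at least $(N-1)/3$ consecutive pairs. By Lemma 2.1,
$$(N-1)/3\le O(m)\cdot\bigl(O(\kappa d)\bigr)^{T+O(1)} .$$
Taking logarithms proves the bound for real machines.

For an integer machine, multiply all bounds, costs and flow values by $S=2^{\lceil b/2\rceil}$, and use $S\lambda$ as the parameter. Optimal costs are multiplied by $S^2$, and we scale the final test accordingly. Consecutive parameter values now differ by at least $2^{b/2}$. The data have $b/2+O(\log^2m)$ bits, which is at most $b$ if $b_0$ is large enough. Lemma 2.1 applies as before. ♣

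**Remark 1.** The bound for computing the cost persists for min-cost *maximum* flow with zero lower bounds and nonnegative costs. We transform $G(\lambda)$, whose lower bounds are at least $-R_0$ and whose costs have absolute value at most $R_0$, in four steps.

1. Choose an $s$–$t$ path through each edge. Shift the bounds and the requested values by the flow that sends $R_0$ units along each chosen path. Now $l\ge0$.
2. Put $W=2mR_0+1$. Replace each edge by two parallel edges with lower bound zero, capacities $l$ and $u-l$, and costs $c-W$ and $c$. An optimal flow saturates all the cheaper copies. Otherwise its difference from a flow that does so would contain an augmenting cycle of cost at most $-W+2mR_0<0$.
3. Number the vertices topologically, and add $2W(j-i)$ to the cost of each edge from $i$ to $j$.
4. Append in series an edge of cost zero whose capacity is the requested value.

The difference of the two optimal costs is now $\beta$ plus a known constant. The data remain affine in $\lambda$ with $O(\log^2m)$ bits, and the shape of the network is preserved.

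**Remark 2.** Lemma 2.1 also applies to shortest paths. By [7, Theorem 1], there are planar acyclic networks with $n$ vertices and affine edge lengths whose $s$–$t$ distance has $n^{\Omega(\log n)}$ linear pieces. Choose one $\lambda_i$ inside each piece, so that consecutive inputs have no shortest path in common. A deterministic real EREW machine of constant degree therefore needs $\Omega(\log^2n)$ steps to list a shortest path. Repeated squaring attains this bound.

### 2.4 Composing Contexts in Parallel

We now show that Theorem 2.4 is tight for the EREW PRAM with constant $d$. Like [8], we use tree contraction, but we store different information at the nodes.

A *context* is the network at some tree node with the network at one of its descendants cut out, leaving a *hole*. The path between the two nodes composes the hole with *side networks* $H_1,\dots,H_r$, each in series or in parallel. The *relation* $\mathcal R$ of the context consists of all $(x,x';y,y')$ such that rules (P) and (S) can carry $(x,y)$ at the hole to $(x',y')$ at the top, using points of the curves $\Gamma(H_i)$. Nesting two contexts composes their relations.

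Let $K(x,x')$ be the least cost in the side networks when the hole carries $x$ and the whole carries $x'$. Apply the optimality conditions with the hole replaced by an unbounded edge of cost $y$. They show that
$$(x,x';y,y')\in\mathcal R\iff(-y,y')\text{ is a subgradient of }K\text{ at }(x,x').$$
We treat a curve $\Gamma(H)$ as a relation too, by setting $K(0,x')=C_H(x')$ and $K(x,x')=+\infty$ for $x\ne0$.

The convex polyhedral function $K$ divides its domain into vertices, edges and polygons. For each such face $F$, let $F^*$ be the set of $(y,y')$ for which $(-y,y')$ is a subgradient throughout $F$. By polyhedral duality, the sets $F\times F^*$ are two-dimensional and their union is $\mathcal R$. We call them the *cells* of $\mathcal R$.

Distinct cells have distinct affine hulls. Indeed, a vertex is determined by its position, a polygon by the gradient of $K$, and an edge by its line and the slope of $K$ along that line.

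**Lemma 2.5** *The relation of a context or curve has $O(m^3)$ cells.*

**Proof:** For a curve, or a context with no series side, $K$ is given by a function of one variable with at most $m$ pieces. There are then $O(m)$ cells. Otherwise the domain of $K$ is bounded, and by Euler's formula it suffices to count vertices. We count the endpoints of a domain as breakpoints.

Take a vertex $(x,x')$ and an optimal flow for it. Some series side $H_i$ carries a value $\xi$ that is a breakpoint of $C_{H_i}$. If not, we could add $\pm\varepsilon$ to the flow through the hole and all series sides, changing the cost by opposite amounts. This would give
$$K(x+\varepsilon,x'+\varepsilon)+K(x-\varepsilon,x'-\varepsilon)\le2K(x,x'),$$
which is impossible at a vertex. There are at most $2m$ choices of $(i,\xi)$.

With the flow through $H_i$ fixed at $\xi$, the least cost separates as $\phi(x)+\psi(x')$. Here $\phi$ accounts for $H_1,\dots,H_i$ and $\psi$ for the other sides. Each is obtained from a function finite only at $\xi$ by additions and infimal convolutions with the functions $C_{H_j}$ or their mirror images. So each has at most $m$ pieces.

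Now $\phi+\psi\ge K$, with equality at our vertex. The same midpoint argument shows that $x$ is a breakpoint of $\phi$ and $x'$ is a breakpoint of $\psi$. Thus there are at most $2m(m+1)^2$ vertices. ♣

A *hexagon* is a set $\{(a,a'):a\in I_1,\ a'\in I_2,\ a'-a\in I_3\}$, where the $I_j$ are closed intervals, possibly unbounded or single points. A *tile* is the product of a hexagon in $(x,x')$ and a hexagon in $(y,y')$.

Eliminating a variable from a system of difference constraints leaves a system of the same kind. So the composition of two tiles is a tile. With $O(1)$ additions and comparisons we can compute it, tighten its intervals, test it for emptiness, and find its affine hull.

**Lemma 2.6** *Suppose the relation of a context or curve is given as a union of $r\ge2$ tiles. Then its cells are tiles, and they can be listed in $O(\log r)$ time using $r$ processors on an EREW PRAM.*

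**Proof:** Suppose a two-dimensional convex set is covered by finitely many closed convex sets of dimension at most two. It is then covered by those that share its affine hull, because the others meet it in relatively nowhere dense sets. Apply this to each two-dimensional tile covered by the cells, and to each cell covered by the tiles. It follows that each cell is exactly the union of the tiles having its affine hull.

Each factor of a cell is therefore a convex finite union of hexagons of its own dimension. Its sides have only the three permitted directions, so it is the smallest hexagon containing them.

To list the cells, discard the tiles of dimension less than two and sort the rest by affine hull [5]. In each group, take the extreme values of the tightened interval endpoints. Then compact the results by prefix sums. ♣

**Theorem 2.7** *Given a series-parallel network, its decomposition tree and a feasible value, an optimal flow and its cost can be found in $O(\log^2m)$ time using $O(m^7)$ processors on an EREW PRAM. Only linear forms in the data are tested.*

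**Proof:** Two relations, given by their cells, can be composed in $O(\log m)$ time using $O(m^6)$ processors. Broadcast the cells, compose all pairs, and apply Lemma 2.6.

Tree contraction [1] reduces a binary tree to a root and two leaves in $O(\log m)$ rounds of independent shunts. A shunt removes a leaf and its parent, and puts the leaf's sibling in the parent's place. At each surviving node $v$ we store the relation $\mathcal R_v$ of the context formed by the removed nodes between $v$ and its current parent. Initially this is the identity, which is one tile.

Consider a shunt of the leaf $e$ with parent $w$ and sibling $v$. Composing $\Gamma(e)$ with $\mathcal R_e$ gives the curve of the side network at $w$. Each segment or ray $I\times J$ of this curve gives a tile of the one-step context at $w$:
$$\begin{aligned}
&\{x'-x\in I\}\times\{y=y'\in J\}&&\text{if $w$ is parallel,}\\
&\{x=x'\in I\}\times\{y'-y\in J\}&&\text{if $w$ is series.}
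\end{aligned}$$
The new $\mathcal R_v$ is the composition of the old $\mathcal R_v$, this relation, and $\mathcal R_w$. A round thus takes $O(\log m)$ time. One last shunt and one last composition give $\Gamma(G)$.

Choose a point of $\Gamma(G)$ with the requested flow value, and undo the compositions in reverse order. Given a point of a composed relation, examine all pairs of tiles at once. Select the first pair that admits an intermediate point. Each coordinate of that point ranges over an interval; choose a finite endpoint, or zero if there is none.

In $O(\log^2m)$ time this assigns a point to every tree node. The points obey (P) and (S), and each leaf's point lies on the curve of its edge. The first coordinates at the leaves therefore form an optimal flow, whose cost we obtain by summation. ♣

This algorithm is a real machine of degree two. On integers, each round lengthens the numbers by $O(1)$ bits, so for $b\ge\log m$ it is also an integer machine of constant degree.

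### 2.5 Networks Without a Large Fan

**Lemma 2.8** *Fix a fan. On series-parallel networks that do not contain it as a minor, min-cost flow can be solved in $O(\log m)$ time using $O(m)$ processors on a real EREW machine of degree two.*

**Proof:** Merge adjacent tree nodes of the same type, which takes $O(\log m)$ time by standard Euler tour methods. Node types now alternate along each path. We first show that the height is bounded.

Suppose a root-to-leaf path has at least $4r+1$ internal nodes. It contains $2r$ consecutive pairs, each a series node with its parallel parent. Reduce the network below these nodes to a single edge, and do the same to one side network at each node. Contract the other series sides and delete the other parallel sides.

The resulting minor is built from an edge in $2r$ stages. Each stage attaches a new terminal at one end and then joins the two terminals. At least $r$ stages use the same end. Contracting the series edges of the other stages leaves a fan whose path has at least $r$ edges. So $r$ is bounded by the size of the excluded fan.

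Now compute the flow lists level by level, keeping with each list its minimum flow value and the cost of that value.

- At a parallel node, add these quantities over the children and sort all their pieces by slope.
- At a series node, intersect the children's domains and add their costs and slopes at the new left endpoint. Sort their breakpoints inside the domain, and obtain the remaining slopes by prefix sums.

The lists on one level have total length $O(m)$. So a level takes $O(\log m)$ time using $O(m)$ processors [5]. ♣

Even on parallel edges alone, $\Omega(\log m)$ EREW steps are necessary. With unit capacities and costs in $\{0,1\}$, the cost of one unit of flow is the AND of the costs, and [6] applies. Combining this with Theorems 2.4 and 2.7 and Lemma 2.8 gives the full classification.

**Theorem 2.9** *Let $\mathcal F$ be a minor-closed class of simple graphs containing $K_2$, and fix $d\ge2$. Consider series-parallel networks with at most $m$ edges whose underlying simple graphs lie in $\mathcal F$, given with their decomposition trees. On a deterministic real EREW machine of degree $d$, the time complexity of min-cost flow is $\Theta(\log^2m)$ if $\mathcal F$ contains every fan, and $\Theta(\log m)$ otherwise. The upper bounds use polynomially many processors, and the lower bounds hold for any number of processors.*
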